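\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent{\bf Proof:}~}
\newcommand{\eop}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{\sc The Rate of Convergence of the Exact Line Search Gradient Descent Method in a Curved Valley}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract:}
On a convex quadratic, gradient descent with exact line search settles into a zigzag, and the angle of the zigzag fixes the rate of convergence (ROC). We determine how this angle evolves on a non-quadratic objective with a narrow curved valley, in any dimension, as the condition number tends to infinity. The angle is \emph{parallel transported} along the gradient flow on the valley floor. If the Hessian has an intermediate eigenvalue, the angle is also \emph{reflected} at the ends of the stability interval of Akaike's map. For this second statement we add a random error to each step. The error may be almost exponentially small, and we show that it cannot be dispensed with.

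We obtain asymptotically exact formulas for the number of iterations and for the ROC. They show that the average ROC depends on the shape of the valley, and cannot be read off from the Hessian at the minimizer. For the 2-D Rosenbrock function the average ROC tends to $1$, where the quadratic theory predicts $0$. For a rank-one matrix factorization problem, the bend of the valley drives most seeds to the essential \emph{best} case ROC.

\section{Introduction}
Optimization textbooks like to draw gradient descent (GD) zigzagging down a narrow curved valley. The theory that accompanies the drawing is about quadratics, whose valleys are straight. This paper works out what the bend does.

For quadratics, the zigzag of exact line search GD was explained by Akaike \cite{Akaike}, and its essential best and average ROC were analyzed by Yu \cite{Yu}. The worst case bound extends to smooth strongly convex functions \cite{dKGT}. Yu asks how his results extend beyond quadratics, and his experiments with Rosenbrock functions lead him to expect the same conclusions. We study this question in the ill-conditioned regime. There the zigzag angle is a neutral variable, so the small changes of the Hessian from step to step accumulate in it and end up deciding the rate.

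\subsection{Background materials}
Given a smooth $f:\bR^n\to\bR$ and an iterate $x_k$, put $G_k=|\nabla f(x_k)|$ and $d_k=-\nabla f(x_k)/G_k$. Let $\ell_k$ be the first positive stationary point of $s\mapsto f(x_k+sd_k)$. This is exact line search in the sense of Curry \cite{Curry}; for strictly convex $f$ it is global minimization along the ray. We consider
\begin{equation}\label{eq:GD}
x_{k+1}=x_k+\ell_k(d_k+\sigma_k\xi_k),
\end{equation}
where the $\xi_k$ are independent and uniform in the unit ball, and $\sigma_k\ge0$ is a deterministic relative error. The classical method has $\sigma_k=0$. The step size is $t_k=\ell_k/G_k$. If $x_k\to x^*$, we write
\[
\rho^*=\limsup_{k\to\infty}|x_k-x^*|^{1/k},\qquad a={\rm cond}(\nabla^2f(x^*))^{-1}.
\]

\head{Quadratics.} Let $\sigma_k=0$ and let $f$ be a quadratic with eigenvalues $\lambda_1>\dots>\lambda_n>0$. By \cite{Akaike}, for almost every seed the $d_k$ approach two orthogonal directions in the plane of the extreme eigenvectors. If one of them makes the angle $\theta$ with the eigenvector of $\lambda_n$, then
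\begin{equation}\label{eq:quad}
1-\rho^*\sim 2a/\sin^22\theta\qquad(a\to0,\ \theta\text{ fixed}).
\end{equation}
The worst case is $\theta=\pi/4$, and it equals the ROC of the best constant step size. Put $\alpha_i=(\lambda_i-\lambda_n)/(\lambda_1-\lambda_n)$. For $n\ge3$, almost every seed has
\begin{equation}\label{eq:Yu}
\sin^22\theta\ge2\max_i\alpha_i(1-\alpha_i),
\end{equation}
and equality gives the essential best ROC \cite{Yu}. See \cite{PWZ,ZM} for earlier work on this stability interval and on the essential range of the rate. Yu also proves that for $n=2$ the average ROC tends to $0$ with $a$, and observes numerically that for $n\ge3$ it lies much nearer the worst case than the best.

\head{Valleys.} Our objectives are
\[
f=h+\eps g,\qquad\eps\to0^+,
\]
with $h,g$ smooth and $h\ge0$. The \emph{floor} $M=h^{-1}(0)$ is a submanifold with $0<\dim M<n$, and $A(y):=\nabla^2h(y)$ has kernel $T_yM$ for $y\in M$. Rosenbrock functions and quadratic penalty functions with regular constraints have this form.

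Fix a nonconstant solution $\gamma:[0,\tau_{\max}]\to M$ of $\dot\gamma=-\nabla_Mg(\gamma)$. We assume throughout that the largest eigenvalue $\lambda(y)$ of $A(y)$ is simple along $\gamma$. For $y\in M$ near $\gamma$, let $v(y)$ be a smooth unit eigenvector for $\lambda(y)$, and put
\[
u=-\frac{\nabla_Mg}{|\nabla_Mg|},\qquad \Pi(y)={\rm span}\{u(y),v(y)\},\qquad
\Phi(\tau)=\int_0^\tau\Big\langle u(\gamma(s)),\frac{d}{ds}v(\gamma(s))\Big\rangle\,ds .
\]
Thus $-\Phi$ is the arc length integral of the $v$-component of the curvature vector of $\gamma$. It measures how far the valley has turned.

The matrix $A(y)$ has \emph{intermediate} eigenvalues $0<\lambda_i<\lambda$ exactly when $M$ has codimension at least two. In that case \eqref{eq:Yu} becomes the interval
\begin{equation}\label{eq:J}
J(y)=[\theta^-(y),\theta^+(y)]:=\Big\{\theta\in(0,\tfrac\pi2):\tfrac\lambda2\sin2\theta\ge\beta_*\Big\},\qquad
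\beta_*(y):=\max_i\sqrt{\lambda_i(\lambda-\lambda_i)/2}.
\end{equation}
Its endpoints are Lipschitz in $y$, with $0<\theta^-\le\pi/8$ and $\theta^+=\pi/2-\theta^-$.

\begin{definition}\normalfont
A \emph{reflected path} is a continuous function $\theta(\tau)\in J(\gamma(\tau))$ such that $\theta-\Phi$ is nondecreasing on every interval where $\theta<\theta^+$, and nonincreasing on every interval where $\theta>\theta^-$.
\end{definition}
This is the Skorokhod problem in a moving interval \cite{BKR}. For any $\theta(0)\in J(\gamma(0))$, a solution is given by $\theta(0)+\Phi(\tau)+\max_{s\le\tau}(\theta^-(\gamma(s))-\theta(0)-\Phi(s))_+$ until it meets $\theta^+$, then by the mirror formula until it meets $\theta^-$, and so on. By the definition, the distance between two reflected paths cannot increase, so the solution is unique. Looking at the last contact with an endpoint gives
\begin{equation}\label{eq:osc}
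|\theta(\tau')-\theta(\tau)|\le{\rm osc}_{[\tau,\tau']}\,\Phi+{\rm osc}_{[\tau,\tau']}\,\theta^-\!\circ\gamma .
\end{equation}

\subsection{Main results}
Let $y_k=\pi(x_k)$ be the point of $M$ nearest to $x_k$, and let $\tau_k=\eps\sum_{j<k}t_j$. Let $\vartheta_k$ be the polar angle, in the basis $(u,v)$, of the projection of $d_k$ onto $\Pi(y_k)$. The \textbf{zigzag angle} is $\theta_k:=\vartheta_k\bmod\pi/2$. When errors are present we assume that, as $\eps\to0$,
\begin{equation}\label{eq:noise}
\sum_{k\ge0}\sigma_k\to0,\qquad\text{and}\qquad\eps\max_{k\le R/\eps}\log(1/\sigma_k)\to0\quad\text{for each fixed }R.
\end{equation}
For instance, $\sigma_k=e^{-1/\sqrt\eps}(k+1)^{-2}$ is allowed.

\begin{theorem}\label{thm:flow}
Let the seeds $x_0=x_0(\eps)$ tend to $\gamma(0)$. Consider either of the following cases.
\begin{itemize}
\item[(i)] (No intermediate eigenvalue.) $M$ is a hypersurface containing no line segment, and $\sigma_k=0$. Put $k_0=0$ and $\theta(\tau)=\theta_0+\Phi(\tau)\bmod\pi/2$.
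\item[(ii)] (An intermediate eigenvalue.) $M$ has codimension at least two, \eqref{eq:noise} holds, and $d_0$ stays bounded away from the eigenvectors of $A(\gamma(0))$. For a suitable deterministic $k_0=o(1/\eps)$, let $\theta(\tau)$ be the reflected path starting from the point of $J(\gamma(0))$ nearest to $\theta_{k_0}$.
\end{itemize}
Then $\tau_k$ crosses $[0,\tau_{\max}]$ in increments $o(1)$. Uniformly over $k\ge k_0$ with $\tau_k\le\tau_{\max}$,
\begin{gather}
x_k=\gamma(\tau_k)+o(1),\qquad\dist(d_k,\Pi(y_k))=o(1),\qquad\theta_k=\theta(\tau_k)+o(1),\label{eq:limit}\\
\eps k=\frac12\int_0^{\tau_k}\lambda(\gamma(\tau))\,\sin^22\theta(\tau)\,d\tau+o(1).\label{eq:count}
\end{gather}
In case (ii) these statements hold in probability.
\end{theorem}

Now suppose that $\gamma$ is defined on $[0,\infty)$ and converges to a local minimizer $y^*$ of $g|_M$. Assume that the Hessian $S$ of $g|_M$ at $y^*$ is positive definite and that $\lambda(y^*)$ is simple. Assume also that the direction of $\gamma(\tau)-y^*$ approaches the eigenspace of the least eigenvalue $\mu$ of $S$. This is the generic mode of approach, and it is automatic if $\dim M=1$. Since $\gamma$ has finite length, \eqref{eq:osc} shows that $\theta_\infty:=\lim_{\tau\to\infty}\theta(\tau)$ exists, uniformly in $\theta(0)$.

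\begin{theorem}\label{thm:roc}
Add these assumptions to those of Theorem~\ref{thm:flow}. In case (i), assume that $\sin2\theta_\infty$ stays bounded away from $0$. Then, with probability tending to $1$, the iterates converge to a local minimizer $x^*=y^*+O(\eps)$ of $f$, with $a\sim\eps\mu/\lambda(y^*)$, and in probability
\begin{equation}\label{eq:roc}
\frac{1-\rho^*}{a}=\frac{2}{\sin^22\theta_\infty}+o(1).
\end{equation}
For all large $k$, $1/t_k$ alternates up to $o(1)$ between $\lambda(y^*)\sin^2\theta_\infty$ and $\lambda(y^*)\cos^2\theta_\infty$.
\end{theorem}

Reflection erases memory. Once the valley has turned by $\pi/2$ in one sense, all reflected paths have merged. \emph{The limit in \eqref{eq:roc} is then a deterministic number, computed from the geometry of the valley along $\gamma$.}

\begin{remark}\normalfont
Both theorems also apply to a fixed seed far from $M$, provided the iteration for $h$ alone brings it to $M$ in a nondegenerate way; see Appendix~\ref{app:seeds}. The lower bound on $\sigma_k$ in \eqref{eq:noise} is sharp on the exponential scale: Theorem~\ref{thm:flow}(ii) fails for $\sigma_k\le e^{-c/\eps}$ (Remark~\ref{rem:noise}).
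\end{remark}

\begin{remark}\normalfont
Limiting flows are known for other oscillating versions of GD. Arora, Li and Panigrahi \cite{ALP} prove one for normalized GD, and they too use a simple top eigenvalue and tiny injected noise. Central flows \cite{Cohen} model constant step size GD at the edge of stability, and Berthier \cite{Berthier} derives them perturbatively for objectives $h+\eps g$ with a flat floor. The alignment of constant step size GD with a valley is studied in \cite{BBMS}. In those works the learning rate is a given parameter, whereas here the step sizes are the unknown. The angle $\Phi$ is a geometric phase in the sense of \cite{Berry}.
\end{remark}

\head{Organization of the proofs.} Section~\ref{sec:T} develops Akaike's map for a moving Hessian. Sections~\ref{sec:one} and \ref{sec:two} prove the two parts of Theorem~\ref{thm:flow}, and Section~\ref{sec:roc} proves Theorem~\ref{thm:roc}. Appendix~\ref{app:escape} contains the only probabilistic estimate. Appendix~\ref{app:seeds} verifies the three corollaries below.

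\subsection{Applications}
The first two applications are polynomial optimization problems of degree four.

\begin{corollary}[Rosenbrock's function]\label{cor:ros}
Let $f(p,q)=(q-p^2)^2+\eps(1-p)^2$ and $\sigma_k=0$. For almost every seed $(p,q)$ with $q>-1/2$,
\[
\frac{1-\rho^*}{a}\to\frac{2}{\sin^2(2\arctan2p-2\arctan2)} .
\]
Hence the ROC averaged over the unit disc around the minimizer tends to $1$.
\end{corollary}
So the fast average ROC of ill-conditioned 2-D quadratics does not survive a bend. The gain over the worst case can be large, but for almost every seed it stays bounded as the condition number grows. In the plane the transport law is elementary, since the search directions alternate between two fixed lines. The next example needs the full theory.

\begin{corollary}[Rank-one factorization with a small gap]\label{cor:pca}
Let $f(x)=\frac14\|xx^T-B_0-\eps B_1\|_F^2$, where $B_0$ is an orthogonal projector of rank $n_1$, $2\le n_1<n$, and $B_1$ is symmetric. Suppose the compression of $B_1$ to the range of $B_0$ has a simple top eigenvalue, with unit eigenvector $b_1$. Assume \eqref{eq:noise}. For almost every seed with $\ip{x_0}{b_1}^2\le\frac12|B_0x_0|^2$,
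\[
(1-\rho^*)/a\to4\quad\text{in probability.}
\]
A standard Gaussian seed satisfies this condition with probability at least $1-2^{-(n_1-1)/2}$.
\end{corollary}
For this Hessian, $4$ is the essential best value in \eqref{eq:quad}--\eqref{eq:Yu}, while the best constant step size gives $2$. The limiting inverse step sizes are $2\sin^2(\pi/8)$ and $2\sin^2(3\pi/8)$, the two Chebyshev nodes of the spectral interval $[0,2]$. Exact line search therefore tunes itself to the two-step Chebyshev schedule.

\begin{corollary}[Every admissible rate is typical somewhere]\label{cor:any}
Let $0<\alpha<1$ and $2\le L\le1/(\alpha(1-\alpha))$, and assume \eqref{eq:noise}. There is a family $h+\eps g$ on $\bR^3$ whose Hessian at the minimizer has eigenvalues $1,\alpha,\eps$, and a fixed open set of seeds, on which $(1-\rho^*)/a\to L$ in probability.
\end{corollary}

\section{Akaike's $T$ with a Moving Hessian}\label{sec:T}
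Below, $c,C>0$ denote constants independent of $\eps$ and $k$. For a symmetric matrix $H$ and a unit vector $d$, put
\[
m(H,d)=\ip{Hd}{d},\qquad\beta(H,d)=|(H-m)d|,\qquad T_Hd=(m-H)d/\beta\quad(\text{if }\beta>0).
\]
These are the mean, the standard deviation and the map of \cite{Akaike}, written for directions instead of probability vectors. For $H'=H$ the next lemma is Akaike's variance inequality.

\begin{lemma}\label{lem:var}
Let $d'=T_Hd$, $\beta=\beta(H,d)$ and $\beta'=\beta(H',d')$. Then $\beta'\ge\beta-\|H'-H\|$. If $\beta'>0$ and $d''=T_{H'}d'$, then
\[
\beta'-\beta=\tfrac12\beta'|d''-d|^2-\ip{(H'-H)d}{d'} .
\]
\end{lemma}
\pf We have $d\perp d'$ and $\ip{Hd}{d'}=-\beta$. With $m'=m(H',d')$, it follows that $\ip{(m'-H')d'}{d}=\beta-\ip{(H'-H)d}{d'}$. The left side is at most $\beta'$, and equals $\beta'(1-\frac12|d''-d|^2)$ if $\beta'>0$. \eop

\head{Two-cycles.} A non-eigenvector $d$ satisfies $T_H^2d=d$ if and only if it lies in an $H$-invariant plane. Then $d=\cos\vartheta\,e+\sin\vartheta\,e'$ for unit eigenvectors $e,e'$ with eigenvalues $\nu_0<\nu$. Both $d$ and $T_Hd$ have $\beta=(\nu-\nu_0)|\sin\vartheta\cos\vartheta|$. Their means satisfy $m+m'=\nu_0+\nu$ and $mm'=\nu_0\nu+\beta^2$. Hence
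\begin{equation}\label{eq:Q}
Q:=\beta^{-2}(m-H)(m'-H)=I+\beta^{-2}(H-\nu_0)(H-\nu).
\end{equation}
The derivative of $T_H^2$ at $d$ is the restriction of $Q$ to $d^\perp$. Indeed, both are the identity along the plane, and in directions orthogonal to the plane $m$ and $\beta$ have zero derivative.

Let $H=A(y)$, and let $W=W(y)$ be the projector onto the intermediate eigenspaces. For $(\nu_0,\nu)=(0,\lambda)$, the eigenvalues of $Q$ on the range of $W$ are $1-\lambda_i(\lambda-\lambda_i)/\beta^2$. They lie in $(-1,1)$ if $\beta>\beta_*$, and one is below $-1$ if $\beta<\beta_*$. This recovers the spectrum computed in \cite{Yu}. We need a statement that also covers the marginal value $\beta=\beta_*$, because the angle can remain at an end of $J$ for a long time.

\begin{lemma}\label{lem:ancient}
Let $A=A(y)$ have an intermediate eigenvalue. Suppose $(d_j)_{j\le0}$ satisfies $d_{j+1}=T_Ad_j$, $\beta_j:=\beta(A,d_j)\ge\beta_*$ and $\limsup_{j\to-\infty}|Wd_j|<\beta_*/\lambda$. Then $Wd_j=0$ for all $j$.
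\end{lemma}
\pf By Lemma~\ref{lem:var}, $\beta_j$ is nondecreasing and $\sum|d_{j+2}-d_j|^2<\infty$. So every cluster point as $j\to-\infty$ is a two-cycle with $\beta\ge\beta_*$. Both of its components have modulus at least $\beta_*/\lambda$, so neither is intermediate. Thus $\omega_j:=|Wd_j|^2\to0$ as $j\to-\infty$.

The means and deviations of $d_j$ and $d_{j+1}$ are smooth functions of the squared eigen-coordinates of $d_j$. They therefore differ by $O(\omega_j)$ from those of the two-cycle obtained by deleting $Wd_j$ and normalizing. By \eqref{eq:Q}, two steps multiply the $\lambda_i$-component of $d_j$ by $1-\lambda_i(\lambda-\lambda_i)/\beta_j^2+O(\omega_j)$. For all sufficiently negative $j$ this gives
\begin{equation}\label{eq:marg}
|d_{j+2}-d_j|^2\ge c\,\omega_j,\qquad\sqrt{\omega_{j+2}}\le\big(1-c(\beta_j-\beta_*)+C\omega_j\big)\sqrt{\omega_j}.
\end{equation}
Fix an integer $K$. By the second inequality, $\omega_{j-2i}\ge\omega_j/2$ for $1\le i\le K$ once $j$ is sufficiently negative. The first inequality and Lemma~\ref{lem:var} then give
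\[
\beta_j-\beta_*\ge\beta_j-\beta_{j-2K}\ge cK\omega_j,
\]
with $c$ independent of $K$. For large $K$, \eqref{eq:marg} now yields $\omega_{j+2}\le\omega_j$ for all sufficiently negative $j$. Since $\omega_j\to0$ as $j\to-\infty$, these $\omega_j$ vanish, and so do all later ones. \eop

\head{Steps near the floor.} We work in a small compact neighborhood $U$ of the arc $\gamma$, which we extend slightly beyond $\tau_{\max}$ when needed. Write $y=\pi(x)$ and $r=|x-y|$, and let $P(y)$ be the projector onto $T_yM$. Taylor's formula and $D\pi(x)=P(y)+O(r)$ give
\begin{equation}\label{eq:taylor}
\begin{aligned}
\nabla f(x)&=A(y)(x-y)+\eps\nabla g(y)+O(r^2+\eps r),\\
V(x):=D\pi(x)\nabla f(x)&=\eps\nabla_Mg(y)+O(r^2+\eps r).
\end{aligned}
\end{equation}
Since $\nabla_Mg\ne0$ on the arc, $|\nabla f|\asymp r+\eps$ in $U$. Also $h\asymp r^2$.

For a step inside $U$ put $H_k=\int_0^1\nabla^2f(x_k+s\ell_kd_k)\,ds$, $m_k=m(H_k,d_k)$ and $\beta_k=\beta(H_k,d_k)$. Stationarity at $\ell_k$ says that
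\begin{equation}\label{eq:exact}
t_k=1/m_k,\qquad-\nabla f(x_k+\ell_kd_k)=\ell_k(m_k-H_k)d_k .
\end{equation}
Thus $t_k\ge c$, and $G_k$, $G_{k+1}$, $r_k$, $r_{k+1}$ and $\eps t_k$ are all $O(\ell_k)$. By \eqref{eq:taylor},
\begin{equation}\label{eq:euler}
y_{k+1}=y_k-\eps t_k\nabla_Mg(y_k)+O(\ell_k^2+\sigma_k\ell_k).
\end{equation}
This is an Euler scheme. By Gronwall's inequality, $y_k=\gamma(\tau_k)+o(1)$ as long as the error terms sum to $o(1)$.

Put $z_k=\dist(d_k,\Pi(y_k))$ and $\phi=-\ip{u}{Dv\,\nabla_Mg}$, so that $\dot\Phi=\phi(\gamma)$.

\begin{lemma}[Transport]\label{lem:transport}
If $z_k$, $z_{k+1}$, $\ell_k$ and $\ip{d_k}{d_{k+1}}$ are small, then modulo $\pi/2$
\[
\theta_{k+1}-\theta_k=\eps t_k\phi(y_k)+O\big(z_k^2+z_{k+1}^2+\ell_k^2+\sigma_k\ell_k+|\ip{d_k}{d_{k+1}}|\big).
\]
\end{lemma}
\pf Let $(u,v)$ and $(u',v')$ be the frames at $y_k$ and $y_{k+1}$, and put $\psi=\ip{u}{v'}=O(\ell_k)$. Up to $O(\ell_k^2)$, orthonormality gives $\ip{u}{u'}=\ip{v}{v'}=1$ and $\ip{v}{u'}=-\psi$. The part of $d_k$ orthogonal to $\Pi(y_k)$ has inner product $O(z_k\ell_k)$ with $u'$ and $v'$, and symmetrically for $d_{k+1}$. Expanding,
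\[
\ip{d_k}{d_{k+1}}=\cos(\vartheta_{k+1}-\vartheta_k-\psi)+O(z_k^2+z_{k+1}^2+\ell_k^2).
\]
Finally, $\psi=\ip{u}{v'-v}=\eps t_k\phi(y_k)+O(\ell_k^2+\sigma_k\ell_k)$ by \eqref{eq:euler}. \eop

\begin{lemma}[Regular steps]\label{lem:regular}
Fix $b>0$. If $\beta(A(y_k),d_k)\ge b$ and $r_k,\eps,\sigma_k$ are small enough, then
\[
t_k\asymp1,\qquad H_k=A(y_k)+O(r_k+\eps),\qquad G_{k+1}\asymp G_k,\qquad d_{k+1}=T_{H_k}d_k+O(\sigma_k).
\]
This remains true near a critical point of $g|_M$. For two consecutive such steps, $\|H_{k+1}-H_k\|=O(\ell_k)$ and
\begin{equation}\label{eq:beta}
\beta_{k+1}-\beta_k=\tfrac12\beta_{k+1}|d_{k+2}-d_k|^2-\ip{(H_{k+1}-H_k)d_k}{d_{k+1}}+O(\sigma_k+\sigma_{k+1}).
\end{equation}
\end{lemma}
\pf Since $A=A(y_k)\succeq0$, we have $\ip{Ad_k}{d_k}\ge|Ad_k|^2/\lambda\ge b^2/\lambda$. So $f$ is uniformly convex on an initial piece of the ray of fixed length, and $\ell_k\le CG_k\le C(r_k+\eps)$. The rest follows from \eqref{eq:exact} and Lemma~\ref{lem:var}. \eop

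\subsection{An overview of the proof of Theorem~\ref{thm:flow}}
By Lemma~\ref{lem:transport}, the angle follows $\Phi$ whenever $\sum z_k^2$ is small. For a hypersurface this is always so. In higher codimension it is so in the interior of $J$, where $Q$ contracts the intermediate components.

Three more facts produce the reflection. The random errors prevent the orbit from lingering near an unstable two-cycle, which keeps $\beta_k\ge\beta_*-o(1)$ (Claim I). Lemma~\ref{lem:ancient} then rules out any burst of the intermediate components (Claim II). Finally, the square in \eqref{eq:beta} is nonnegative, so these components can only push the angle into $J$ (Claim III).

\section{Analysis in Codimension One and Proof of Theorem~\ref{thm:flow}(i)}\label{sec:one}
Choose $\delta_0>0$ so that $U$ contains the $2\delta_0$-neighborhood of the arc. Let $N$ be the first $k$ with $\tau_k>\tau_{\max}$ or $|x_k-\gamma(\tau_k)|>\delta_0$.

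The objective decreases along every search segment, so $h\le f(x_0)+C\eps=o(1)$ on the parts of these segments in $U$. If $\max_{k<N}\ell_k$ did not tend to $0$, initial pieces of the segments would accumulate on a line segment in $M$. Hence $\max_{k<N}\ell_k\to0$; the same argument shows that each $\ell_k$ is finite.

The normal space is spanned by $v$, so $A(y)(x-y)$ and $\nabla g(y)$ both lie in $\Pi(y)$. By \eqref{eq:taylor}, $z_k=O(r_k)$, and hence $z_k+z_{k+1}=O(\ell_k)$.

Call step $k$ \emph{flat} if $|\ip{d_k}{v(y_k)}|\le0.8$. For a flat step, \eqref{eq:taylor} gives $0.6\,G_k\le|P\nabla f(x_k)|\le C\eps+o(G_k)$, so $\ell_k\le C\eps t_k$. If step $k\ge1$ is not flat, then step $k-1$ is flat, because $d_{k-1}\perp d_k$. In that case $m_k\ge c$, so $\ell_k\le CG_k\le C\ell_{k-1}$. Therefore
\[
\sum_{k<N}\ell_k\le\ell_0+C\tau_N=O(1),\qquad\sum_{k<N}\ell_k^2=o(1).
\]
Now \eqref{eq:euler} gives $x_k=\gamma(\tau_k)+o(1)$ for $k\le N$, so $\tau_N>\tau_{\max}$. Summing Lemma~\ref{lem:transport} completes \eqref{eq:limit}.

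Finally, $m_k=\lambda\sin^2\vartheta_k+o(1)$ and $m_{k+1}=\lambda\cos^2\vartheta_k+o(1)$, so
\begin{equation}\label{eq:pair}
2\eps=(\tau_{k+2}-\tau_k)\,\frac{2m_km_{k+1}}{m_k+m_{k+1}}=(\tau_{k+2}-\tau_k)\big(\tfrac12\lambda(y_k)\sin^22\theta_k+o(1)\big).
\end{equation}
Summing over pairs of steps gives \eqref{eq:count}. \eop

\section{Proof of Theorem~\ref{thm:flow}(ii)}\label{sec:two}
Fix $b>0$ such that $2b$ is less than both $\liminf_{\eps\to0}\beta(A(\gamma(0)),d_0)$ and $\min_\gamma\beta_*$. Let $N$ be the first $k$ with
\[
\tau_k>\tau_{\max},\qquad\text{or}\quad|x_k-\gamma(\tau_k)|>\delta_0,\qquad\text{or}\quad\beta(A(y_k),d_k)<b .
\]
For small $\delta_0$, Lemma~\ref{lem:regular} applies to all $k<N$. Since $t_k\ge c$, we have $N\le R/\eps$ for a constant $R$.

Each of these steps decreases $f$ by at least $cG_k^2$ and changes $\eps g$ by $O(\eps G_k)$. As $G_k^2\ge c\,h(x_k)$, we get $h(x_{k+1})\le(1-c)h(x_k)+C\eps^2$. Hence $r_k\le C(e^{-ck}r_0+\eps)$. With $k_1=\lceil\log^2\eps\rceil$,
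\[
\sum_{k<\min(k_1,N)}\ell_k=o(1),\qquad\text{and}\qquad r_k=O(\eps),\quad G_k\asymp\ell_k\asymp\eps\quad(k_1\le k<N).
\]
By \eqref{eq:euler}, $x_k=\gamma(\tau_k)+o(1)$ for $k\le N$, so the second stopping condition does not occur. By \eqref{eq:beta},
\begin{equation}\label{eq:slow}
\beta_k\text{ decreases by at most $o(1)$ over any $o(1/\eps)$ consecutive steps before }N.
\end{equation}
Lemma~\ref{lem:var} also gives $\beta(A(y_N),d_N)\ge\beta_{N-1}-o(1)$. It follows that $N\ge c/\eps$.

Put $w_k=|W(y_k)d_k|$. For $k_1\le k<N$, \eqref{eq:taylor} gives
\begin{equation}\label{eq:tang}
P(y_k)d_k=\frac{\eps|\nabla_Mg(y_k)|}{G_k}\,u+O(\eps),\qquad\text{so}\quad\ip{d_k}{u}\ge c,\quad z_k\le w_k+O(\eps).
\end{equation}
By \eqref{eq:noise} we can choose integers $n_\eps=o(1/\eps)$ with $n_\eps/\max_{k\le R/\eps}\log(1/(\eps\sigma_k))\to\infty$. Call $k$ \emph{$\eta$-good} if $w_k\le\eta$ and $\beta_k\ge\beta_*(y_k)-\eta$.

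\head{Claim I}: For each $\eta>0$, with probability tending to $1$, any $n_\eps$ consecutive indices in $[k_1,N)$ include an $\eta$-good one.

\medskip
\pf Consider the triples $(y,\nu,\beta)$ in which $y$ is on the arc, $\nu$ is a positive eigenvalue of $A(y)$, $b\le\beta\le\nu/2$, and either $\nu<\lambda(y)$ or $\beta\le\beta_*(y)-\eta$. They form a compact set $\mathcal U$, because $\lambda$ is simple and $A$ has constant rank. Define the set of two-cycles
\begin{equation}\label{eq:Z}
Z(y,\nu,\beta)=\{d:\ |d|=1,\ A(y)(A(y)-\nu)d=0,\ \beta(A(y),d)=\beta\}.
\end{equation}
By \eqref{eq:Q}, $\|Q\|>1$ for each triple in $\mathcal U$. Lemma~\ref{lem:escape} therefore assigns to each triple a radius $\zeta>0$.

The conditions in \eqref{eq:Z} are closed. By compactness there are finitely many triples $(y^i,\nu^i,\beta^i)$, with sets $Z^i$ and radii $\zeta^i$, with the following property: for each triple in $\mathcal U$ there is an $i$ such that $y$ lies within $\zeta^i/2$ of $y^i$ and $Z(y,\nu,\beta)$ lies within $\zeta^i/2$ of $Z^i$. Call a run of indices \emph{trapped} if, for one $i$, all its members $j$ satisfy $|y_j-y^i|\le\zeta^i$ and $\dist(d_j,Z^i)\le\zeta^i$. For fixed $K$, Lemma~\ref{lem:escape} and a union bound show that, with probability tending to $1$, no run of length at least $n_\eps/(2K)$ in $[k_1,N)$ is trapped.

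By \eqref{eq:beta}, $\sum|d_{j+2}-d_j|^2\le C$ over any window of $n_\eps$ indices. So the window contains a run of length at least $n_\eps/(2K)$ on which this sum is at most $C/K$. It remains to show that, for large $K$ and small $\eps$, such a run is trapped if it has no $\eta$-good index.

Suppose not, and take counterexamples with $K\to\infty$ and $\eps\to0$. By \eqref{eq:beta}, along a subsequence $y_j\to y$ and $\beta_j\to\beta\ge b$, uniformly on the runs. With $A=A(y)$, we have $d_{j+1}=T_Ad_j+o(1)$ and $T_A^2d_j=d_j+o(1)$. By \eqref{eq:tang}, every limiting two-cycle involves the kernel of $A$. So each $d_j$ is within $o(1)$ of some $Z(y,\nu,\beta)$. For different $\nu$ these sets are disjoint, compact and $T_A$-invariant. Hence $\nu$ is constant on each run, and we may take it constant along the subsequence. If $\nu=\lambda(y)$, then $w_j\to0$, and the absence of good indices forces $\beta\le\beta_*(y)-\eta$. In either case $(y,\nu,\beta)\in\mathcal U$, and the runs are eventually trapped. This is a contradiction. \eop

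Claim I stays true if $\eta=\eta(\eps)\to0$ slowly enough. From now on we work on the corresponding event, and all $o(1)$ terms are uniform on it. Let $k_2\le k_1+n_\eps$ be the first good index from $k_1$ on. By \eqref{eq:slow},
\begin{equation}\label{eq:lower}
\beta_k\ge\beta_*(y_k)-o(1)\qquad(k_2\le k<N).
\end{equation}
So the third stopping condition does not occur either, and $\tau_N>\tau_{\max}$.

\head{Claim II}: $\max_{k_2\le k<N}w_k=o(1)$.

\medskip
\pf Otherwise there is a fixed $0<\eta<\min_\gamma\beta_*/\lambda$ and, along a sequence $\eps\to0$, a first index $k>k_2$ with $w_k>\eta$. Pass to a subsequence on which $y_k\to y$ and the shifted directions $d_{k+j}$ converge. The limit is an orbit of $T_{A(y)}$ with $|Wd_0|\ge\eta$. If $k-k_2$ stays bounded, this orbit starts with $Wd=0$, which is impossible. If $k-k_2\to\infty$, it is defined for all $j\le0$, has $|Wd_j|\le\eta$ for $j<0$, and has $\beta\ge\beta_*(y)$ by \eqref{eq:lower}. This contradicts Lemma~\ref{lem:ancient}. \eop

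For $k_2\le k<N$ we now have $|\vartheta_k|<\pi/2$ and
\[
d_k=\cos\vartheta_k\,u+\sin\vartheta_k\,v+o(1),\qquad m_k=\lambda\sin^2\vartheta_k+o(1),\qquad\beta_k=\tfrac\lambda2\sin2\theta_k+o(1).
\]
By \eqref{eq:lower}, $\theta_k\in(0,\pi/2)$ is within $o(1)$ of $J(y_k)$. Since $\ip{d_k}{d_{k+1}}=O(\sigma_k)$, we also have $\theta_{k+1}=\theta_k+o(1)$, and $\{\vartheta_k,\vartheta_{k+1}\}=\{\theta_k,\theta_k-\pi/2\}$ up to $o(1)$. Put $D_k=\theta_k-\Phi(\tau_k)$.

\head{Claim III}: Fix $0<\eta<\pi/40$, and let $k_2\le i<j<N$. If $\theta_k\le\theta^+(y_k)-\eta$ for $i\le k\le j$, then $D_j\ge D_i-o(1)$. If $\theta_k\ge\theta^-(y_k)+\eta$ for $i\le k\le j$, then $D_j\le D_i+o(1)$. Both bounds are uniform in $i,j$.

\medskip
\pf Replacing $v$ by $-v$ exchanges the two statements, so we prove the first.

(a) Suppose also that $\theta_k\ge\theta^-(y_k)+\eta$ on $[i,j]$. Then $\beta_k\ge\beta_*(y_k)+c$. By \eqref{eq:Q} and Lemma~\ref{lem:regular},
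\[
w_{k+2}\le(1-c)w_k+C(\eps+\sigma_k+\sigma_{k+1}).
\]
There are $O(1/\eps)$ steps, so $\sum_{k=i}^jw_k^2\le C(\max w_k^2+\eps+\sum\sigma_k^2)=o(1)$. Lemma~\ref{lem:transport} and \eqref{eq:tang} give $D_j=D_i+o(1)$.

(b) Suppose instead that $\theta_k\le\pi/5$ on $[i,j]$. Let $\hat x_k=x_k+\ell_kd_k/2$, $\hat\tau_k=(\tau_k+\tau_{k+1})/2$ and $\delta_k=\hat\tau_{k+1}-\hat\tau_k$. By \eqref{eq:tang},
\[
\ell_kd_k=\eps t_k|\nabla_Mg|\,(u+\tan\vartheta_k\,v)+o(\eps).
\]
The quantity $t_k\tan\vartheta_k=2/(\lambda\sin2\vartheta_k)+o(1)$ takes opposite values, up to $o(1)$, at $k$ and $k+1$. So the $v$-components cancel, and $\hat x_{k+1}-\hat x_k=\delta_k\dot\gamma(\tau_k)+o(\eps)$. Since $H_k=\nabla^2f(\hat x_k)+O(\eps^2)$, we obtain $H_{k+1}-H_k=\delta_k\dot A+o(\eps)$. Here dots are derivatives along $\gamma$ at $\tau_k$.

Differentiating $Au=0$ and $Av=\lambda v$ gives $\ip{\dot Au}{u}=0$, $\ip{\dot Av}{v}=\dot\lambda$ and $\ip{\dot Av}{u}=\lambda\dot\Phi$. Dropping the square in \eqref{eq:beta}, we get
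\[
\beta_{k+1}-\beta_k\ge\delta_k\big(\tfrac12\dot\lambda\sin2\theta_k+\lambda\dot\Phi\cos2\theta_k\big)-o(\eps)-C(\sigma_k+\sigma_{k+1}).
\]
Put $\hat\theta_k=\frac12\arcsin\big(2\beta_k/\lambda(\gamma(\hat\tau_k))\big)=\theta_k+o(1)$. In the present range this is a smooth function of $(\beta_k,\hat\tau_k)$, with partial derivatives $1/(\lambda\cos2\hat\theta)>0$ and $-\dot\lambda\tan(2\hat\theta)/(2\lambda)$. By the mean value theorem,
\[
\hat\theta_{k+1}-\hat\theta_k\ge\delta_k\dot\Phi(\tau_k)-o(\eps)-C(\sigma_k+\sigma_{k+1}).
\]
Summing gives $D_j\ge D_i-o(1)$.

(c) In general, cut $[i,j]$ when $\theta_k$ falls below $\pi/6$, next when it rises above $\pi/5$, and so on. Since $\theta^-+\eta<\pi/6$, the pieces are alternately of types (a) and (b). On a piece of type (a) other than the first or last, $\theta_k$ falls by $\pi/30-o(1)$, and by (a) so does $\Phi$. Such a piece occupies a $\tau$-interval of length at least $c$. Hence the number of pieces is bounded, and we may add the estimates. \eop

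To finish, let $\theta(\cdot)$ be the reflected path starting nearest to $\theta_{k_2}$. By \eqref{eq:osc}, reflected paths are equicontinuous, so $\theta_{k_2}=\theta(\tau_{k_2})+o(1)$. Suppose that $\theta_j<\theta(\tau_j)-3\eta$ for some $j$, and let $i<j$ be the last index with $\theta_i\ge\theta(\tau_i)-2\eta$. On $[i,j]$ we have
\[
\theta^-(y_k)-o(1)\le\theta_k\le\theta(\tau_k)-2\eta+o(1).
\]
Therefore $\theta_k\le\theta^+(y_k)-\eta$ there, and $\theta>\theta^-$ on $[\tau_i,\tau_j]$. So $D_j\ge D_i-o(1)$ by Claim III, while $\theta-\Phi$ is nonincreasing on $[\tau_i,\tau_j]$. This gives $\theta_j\ge\theta(\tau_j)-2\eta-o(1)$, a contradiction. The opposite deviation is excluded in the same way.

This proves \eqref{eq:limit} for $k\ge k_2$, and \eqref{eq:count} follows from \eqref{eq:pair}. Any deterministic $k_0=o(1/\eps)$ with $k_0\ge k_1+n_\eps$ has $\theta_{k_0}=\theta_{k_2}+o(1)$, so it can replace $k_2$. \eop

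\begin{remark}\label{rem:noise}\normalfont
In Corollary~\ref{cor:pca}, take $B_1=B_0B_1B_0$ and the seed $(1+\eps s)\gamma(0)$, with $s$ chosen so that $\theta_0\to3\pi/8=\theta^+$. Suppose $\sigma_k\le e^{-c/\eps}$. Here $W=I-B_0$ and $Wx_{k+1}=(1-t_k|x_k|^2)Wx_k+O(\sigma_k)$. Hence $w_k$ stays exponentially small for $k\le c'/\eps$, if $c'>0$ is small. The first paragraphs of this section and Lemma~\ref{lem:transport} give $\theta_k=3\pi/8+\Phi(\tau_k)+o(1)$ for these $k$. As $\Phi$ is arc length in this example, the angle leaves $J$ by a fixed amount. This is a delayed loss of stability, of the kind studied in \cite{Neishtadt}.
\end{remark}

\section{Proof of Theorem~\ref{thm:roc}}\label{sec:roc}
Theorem~\ref{thm:flow} covers $O(1/\eps)$ steps. We must show that the angle hardly moves during the infinitely many steps that remain. In this section $\lambda=\lambda(y^*)$. In case (i) we put $W=0$ and $\beta_*=0$.

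\head{The minimizer.} Use tubular coordinates $x=(y,p)$ near $y^*$. Here $p$ is the normal coordinate, and $y$ and $V$ are identified with their projections onto $T_{y^*}M$. The differentiated form of \eqref{eq:taylor} is
\begin{equation}\label{eq:dV}
\partial_yV=\eps\big(S+O(|y-y^*|)\big)+O(r^2+\eps r),\qquad\partial_pV=O(r+\eps).
\end{equation}
The normal part of $\nabla f$ has a uniformly invertible $p$-derivative, and its $y$-derivative is $O(r+\eps)$. Solving first for $p$ and then for $y$, the implicit function theorem gives a critical point $x^*=(\pi(x^*),p^*)=y^*+O(\eps)$. The Hessian there has tangential block $\eps S+O(\eps^2)$, mixed block $O(\eps)$ and normal block $A(y^*)+O(\eps)$. So $x^*$ is a local minimizer and $a\sim\eps\mu/\lambda$.

\head{Convergence.} Put $e_k=y_k-\pi(x^*)$ and $\beta_\infty=\frac\lambda2|\sin2\theta_\infty|\ge\max(\beta_*(y^*),c)$. Apply Theorem~\ref{thm:flow} with $\tau_{\max}\to\infty$ slowly; by a diagonal argument one $k_0=o(1/\eps)$ serves for all $\tau_{\max}$. We obtain an index $K$ and an event of probability tending to $1$ on which
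\[
x_K=y^*+o(1),\qquad w_K=o(1),\qquad\beta(A(y_K),d_K)=\beta_\infty+o(1),
\]
and $e_K\neq0$ makes an angle $o(1)$ with the $\mu$-eigenspace of $S$. We work on this event.

Fix a small $\eta>0$. Let $N'$ be the first $k\ge K$ with $|x_k-y^*|>\eta$, or $w_k>\eta$, or $\beta(A(y_k),d_k)<\beta_\infty/2$. For $K\le k<N'$, Lemma~\ref{lem:regular} applies. Also $|P(y_k)d_k|\ge c$, since otherwise $d_k$ would be too close to $\pm v$. Hence $G_k\le C|V(x_k)|$. Together with \eqref{eq:taylor} and $r_k\le C(G_k+\eps)$, this gives $r_k=O(\eps)$.

The normal part of $\nabla f$ now gives $|p_k-p^*|\le C(G_k+\eps|e_k|)$. So by \eqref{eq:dV},
\[
V(x_k)=\eps Se_k+O\big(\eps(|e_k|+\eps)|e_k|+\eps G_k\big).
\]
Thus $G_k\le C\eps|e_k|$ and $|x_k-x^*|\asymp|e_k|$. From $e_{k+1}=e_k-t_kV(x_k)+O(\ell_k^2+\sigma_k\ell_k)$ we get
\begin{equation}\label{eq:e}
e_{k+1}=e_k-\eps t_k(S+E_k)e_k,\qquad\|E_k\|=O(|e_k|+\eps+\sigma_k).
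\end{equation}
So $|e_{k+1}|\le(1-c\eps)|e_k|$, and $\sum_{K\le k<N'}\ell_k=O(|e_K|)=o(1)$. By \eqref{eq:beta}, $\beta_k\ge\beta_\infty-o(1)$. This excludes the first and third stopping conditions, and the proof of Claim II excludes the second. Therefore $N'=\infty$, $x_k\to x^*$ and $\sup_{k\ge K}w_k=o(1)$.

\head{The angle is frozen.} We show that $\sup_{k\ge K}\beta_k\le\beta_\infty+o(1)$. Put $\kappa_k=\ell_k+\sigma_k+\sigma_{k+1}$, so that $\sum_{k\ge K}\kappa_k=o(1)$. Since $H_k=A(y^*)+o(1)$, it has spectral projectors $P_k$ and $W_k$ close to $P(y^*)$ and $W(y^*)$. They change by $O(\kappa_k)$ in one step.

Let $s_k=P_kd_k/|P_kd_k|$, $\hat m_k=m(H_k,s_k)=o(1)$ and $\chi_k=\beta(H_k,s_k)$. Up to $O(\kappa_k)$, the vector $s_{k+1}$ is the normalization of $(m_k-H_k)s_k$. Since $\|H_kP_k\|=o(1)$,
\[
\hat m_{k+1}-\hat m_k=\frac{-2(m_k-\hat m_k)\chi_k^2+\ip{(H_k-\hat m_k)^3s_k}{s_k}}{(m_k-\hat m_k)^2+\chi_k^2}+O(\kappa_k)\le-c\chi_k^2+C\kappa_k .
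\]
Hence $\sum_{k\ge K}\chi_k^2=o(1)$.

Let $o_k=(H_k-\hat m_k)s_k$. The plane spanned by $s_k$ and the top eigenvector of $H_k$ is invariant under $H_k-o_ks_k^T-s_ko_k^T$, a matrix within $\chi_k$ of $H_k$. The vector $d_k$ is within $|W_kd_k|$ of this plane. Comparing with a two-cycle of that matrix gives
\begin{equation}\label{eq:defect}
|d_{k+2}-d_k|\le C(|W_kd_k|+\chi_k+\kappa_k).
\end{equation}
In particular $\beta_{k+1}-\beta_k=o(1)$. Suppose $\beta_j\ge\beta_\infty+2\eta'$ for a fixed $\eta'>0$, and let $i<j$ be the last index with $\beta_i\le\beta_\infty+\eta'$. On $[i,j]$, \eqref{eq:Q} gives $|W_{k+2}d_{k+2}|\le(1-c)|W_kd_k|+C\kappa_k$, so $\sum_{k=i}^j|W_kd_k|^2=o(1)$. Then \eqref{eq:defect} and \eqref{eq:beta} give $\beta_j-\beta_i=o(1)$, a contradiction.

\head{The rate.} We have shown that $\beta_k=\beta_\infty+o(1)$ and $w_k=o(1)$ uniformly for $k\ge K$. So $m_k+m_{k+1}=\lambda+o(1)$ and $m_km_{k+1}=\beta_\infty^2+o(1)$. This proves the statement on step sizes, and it gives
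\[
t_k+t_{k+1}=\frac{4}{\lambda\sin^22\theta_\infty}+o(1).
\]
Since $\sup_k\|E_k\|=o(1)$, any fixed cone around the $\mu$-eigenspace of $S$ is invariant under \eqref{eq:e} for small $\eps$, and it contains $e_K$. Hence $|e_{k+1}|=\big(1-\eps t_k(\mu+o(1))\big)|e_k|$ uniformly for $k\ge K$. Taking geometric means gives \eqref{eq:roc}. \eop

\section{Conclusion and Open Questions}
In a narrow valley, exact line search GD carries one slow variable besides its position, namely the zigzag angle. The curvature of the valley turns this angle, and the stability interval of the quadratic theory confines it. These two rules determine the number of iterations and the ROC to leading order. With an intermediate eigenvalue, the quadratic bounds on the ROC remain valid in the limit, and the shape of the valley decides where between them a typical seed falls.

Several questions remain. Without errors, the angle can leave $J$ (Remark~\ref{rem:noise}), and we do not know the law of its return. A line search that takes the global minimum along the ray can jump to a distant part of a curved floor, which would add jumps to the limit. A multiple top eigenvalue, as occurs with orthogonality penalties, should require a further equation for $v$. Finally, our results are limits as $\eps\to0$, and we give no explicit error bounds at a fixed condition number.

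\appendix
\section{Escape from Unstable Two-Cycles}\label{app:escape}
We use the notation of Section~\ref{sec:two}. The proof adapts the coupling idea that Jin et al.\ \cite{Jin} use for saddle points.

\begin{lemma}\label{lem:escape}
Let $Z=Z(y,\nu,\beta)$ be as in \eqref{eq:Z}, and put $A=A(y)$ and $Q=I+\beta^{-2}A(A-\nu)$. Suppose $q:=\|Q\|>1$. There are $\zeta,c,C>0$ such that, for small $\eps$, $k_1\le k\le R/\eps$ and $L\ge1$, the event
\[
k+L<N,\qquad|y_j-y|\le\zeta\ \text{ and }\ \dist(d_j,Z)\le\zeta\quad\text{for }k\le j\le k+L
\]
has probability at most $Ce^{-cL}/\sigma_k$.
\end{lemma}
\pf Regard $(x,G,d)$ as independent variables. Define $t$ by $t\int_0^1\ip{\nabla^2f(x+sGtd)d}{d}\,ds=1$. With $\tilde d=d+\sigma\xi$, a step of \eqref{eq:GD} is
\[
x'=x+Gt\tilde d,\qquad G'=G|F|,\qquad d'=F/|F|,\qquad F=d-t\int_0^1\nabla^2f(x+sGt\tilde d)\,\tilde d\,ds .
\]
By the implicit function theorem this map is smooth near the compact set where $x=y$, $G=0$, $d\in Z$, $\eps=0$ and $\sigma\xi=0$. On that set $d'=T_Ad$. The factors $|F|$ of two consecutive steps have product $\beta^2/(mm')=1$, and the derivative of $T_A^2$ is $Q$.

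Consider two orbits in the event whose errors agree except at step $k$, and write $\Delta$ for their difference. On both orbits $G_j=O(\eps)$. If $k<j\le k+L-2$ and $|\Delta d_j|\le4\zeta$, the mean value theorem gives, for small $\eps$,
\begin{align*}
|\Delta x_{j+2}|&\le|\Delta x_j|+C|\Delta G_j|+C\eps(|\Delta x_j|+|\Delta d_j|),\\
|\Delta G_{j+2}|&\le(1+C\zeta)|\Delta G_j|+C\eps(|\Delta x_j|+|\Delta d_j|),\\
|\Delta d_{j+2}-Q\Delta d_j|&\le C\zeta|\Delta d_j|+C(|\Delta x_j|+|\Delta G_j|),
\end{align*}
with $C$ independent of $\zeta$.

Let $E$ be the spectral projector of $Q$ for its eigenvalues of modulus $q$, and put $X_j=|E\Delta d_j|$. Since $Q$ fixes $Z$ pointwise, $E$ vanishes on $Z$, and so $X_j\le2\zeta$. Consider the cone
\[
|(I-E)\Delta d_j|\le X_j,\qquad|\Delta x_j|\le\eps^{1/3}X_j,\qquad|\Delta G_j|\le\eps^{2/3}X_j .
\]
In this cone $|\Delta d_j|\le4\zeta$. We have $q>1$ and $\|Q(I-E)\|<q$. So for small $\zeta$ and $\eps$, the three estimates show that two steps preserve the cone and that $X_{j+2}\ge\frac{1+q}2X_j$.

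Let $e$ be a unit eigenvector of $A$ in the range of $E$. Its eigenvalue $\lambda_e$ is positive, because $Q=I$ on $\ker A$. Suppose $\Delta\xi_k=se$. Then $\Delta x_{k+1}=\sigma_k\ell_kse$. Since $\ip{e}{d_{k+1}}=O(\zeta)$,
\[
\Delta d_{k+1}=-\frac{\sigma_k\ell_ks}{G_{k+1}}\big(\lambda_ee+O(\zeta)\big).
\]
Thus $X_{k+1}\asymp\sigma_k|s|$ and $|\Delta x_{k+1}|+|\Delta G_{k+1}|\le C\eps X_{k+1}$, so the difference starts in the cone. Exponential growth and $X_j\le2\zeta$ force $|s|\le Ce^{-cL}/\sigma_k$.

With all other errors fixed, the values of $\xi_k$ in the event therefore meet each line parallel to $e$ in a set of diameter at most $Ce^{-cL}/\sigma_k$. Fubini's theorem completes the proof. \eop

\section{Fixed Seeds and Proofs of the Corollaries}\label{app:seeds}
Call a line search \emph{nondegenerate} if the second derivative along the ray is positive at $\ell_k$. Such a step depends continuously on $x_k$, $\eps$ and $\sigma_k$. Run the error-free iteration for $h$ alone from a fixed seed. There are two situations in which our theorems then apply to $f$.
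\begin{itemize}
\item[(A)] $M$ is a hypersurface and the first step ends on $M$, transversally, at $\gamma(0)$. Then case (i) applies from $x_1$.
\item[(B)] The iteration makes infinitely many nondegenerate steps and converges to $\gamma(0)$, and its directions stay away from the eigenvectors of $A(\gamma(0))$. If $k(\eps)\to\infty$ slowly, then $x_{k(\eps)}$ satisfies the hypotheses of case (ii), uniformly in the earlier errors. We apply the theorems conditionally on those errors.
\end{itemize}

\head{Proof of Corollary~\ref{cor:ros}.} The first direction for $h$ is parallel to $(-2p,1)$, and $F=q-p^2$ is concave along the ray. If $F>0$ at the seed, $F$ decreases and crosses zero transversally. If $F<0$ at the seed, the ray reaches $(0,q+\frac12)$, where $F>0$. By concavity, $F$ increases up to its first zero and crosses it transversally. So (A) holds.

For almost every seed the landing point is not $(1,1)$, the only critical point of $g$ on the parabola. In the plane, $\theta_0+\Phi$ is the angle of a fixed direction in the moving frame. So $\theta_\infty$ is, up to sign and modulo $\pi/2$, the angle between $(-2p,1)$ and the normal $(-2,1)$ at $(1,1)$. It is nonzero unless $p\in\{1,-1/4\}$. Apply Theorem~\ref{thm:roc}, and then bounded convergence. \eop

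\head{Proof of Corollary~\ref{cor:pca}.} Up to a constant, $f=h+\eps g$ with $h=\frac14(|x|^4-2|B_0x|^2+1)$ and $g=-\frac12x^TB_1x$. The floor is the unit sphere in the range of $B_0$, and $A(y)=2yy^T+I-B_0$. Hence $\lambda=2$, $v(y)=y$, $J=[\pi/8,3\pi/8]$, and $\Phi$ is arc length. The reflected path is $\min(\theta(0)+\Phi,3\pi/8)$. So $\theta_\infty=3\pi/8$ whenever $\gamma$ has length at least $\pi/4$.

We show below that (B) holds for almost every seed, with $\gamma(0)=\pm B_0x_0/|B_0x_0|$. The flow is the normalization of $e^{\tau B_0B_1B_0}\gamma(0)$. For almost every seed it tends to $\pm b_1$ along the slowest eigenspace. Its length is at least $\pi/4$ when $\ip{x_0}{b_1}^2\le\frac12|B_0x_0|^2$. Theorem~\ref{thm:roc} then gives the limit $2/\sin^2(3\pi/4)=4$. For a Gaussian seed the condition fails with probability $\mathbb P(\chi_1^2>\chi^2_{n_1-1})\le\mathbb E\exp(-\chi^2_{n_1-1}/2)=2^{-(n_1-1)/2}$, the two variables being independent.

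It remains to check (B). The iteration for $h$ stays in the plane spanned by $B_0x_0$ and $(I-B_0)x_0$. In this plane $h=\frac14((p^2+q^2)^2-2p^2+1)$, with critical points $(0,0)$ and $(\pm1,0)$. The search directions alternate between two orthogonal lines determined by the seed. For almost every seed these are not the coordinate axes. In coordinates $(X,Y)$ along them we have $p=c_1X-c_2Y$ with $c_1c_2\ne0$, and
\[
h_X=X^3+(Y^2-c_1^2)X+c_1c_2Y,\qquad h_Y=Y^3+(X^2-c_2^2)Y+c_1c_2X .
\]
Neither polynomial vanishes identically on a line $X={\rm const}$ or $Y={\rm const}$. Every iterate is a zero of one of them, so each point has finitely many possible predecessors. The discriminants of $h_X$ in $X$ and of $h_Y$ in $Y$ are nonzero polynomials, so only finitely many points can end a degenerate step.

Hence, for each pair of lines, only countably many seeds lead to a degenerate step or land on a critical point. The direction of $\nabla h$ is a nonconstant real-analytic function off the critical points, and so is a submersion almost everywhere. By Fubini's theorem the exceptional seeds form a null set in the plane, and therefore in $\bR^n$.

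For the other seeds, coercivity gives $h(x_{k+1})\le h(x_k)-c|\nabla h(x_k)|^2$, so all cluster points are critical. No step ends near the origin, where $h_{XX}$ and $h_{YY}$ are negative. Thus $h(x_k)\to0$. Once $h<1/4$ the iterates cannot cross the line $p=0$, so they converge to one of $(\pm1,0)$. The two fixed directions are not eigenvectors of the Hessian there, and (B) holds. \eop

\head{Proof of Corollary~\ref{cor:any}.} Let $\Gamma\subset\bR^2$ be the graph of a smooth function that is affine outside a compact set, and let $M=\Gamma\times\{0\}$. Near $M$ put $h(x',x'')=\frac12\dist(x',\Gamma)^2+\frac\alpha2(x'')^2$ and $g=s^2/2$, where $s$ is the arc length from $y^*$ to $\pi(x)$. Extend both smoothly, with $h>0$ off $M$ and $g\ge0$. The Hessian of $f$ at $y^*$ has eigenvalues $1,\alpha,\eps$. The interval $J$ is constant, with $\sin^22\theta^\pm=2\alpha(1-\alpha)$.

Pick $\bar\theta\in[\pi/4,\theta^+]$ with $2/\sin^22\bar\theta=L$. Choose $\Gamma$ so that, on the way to $y^*$, $\Phi$ first increases by $\pi/2$ and then decreases by $\theta^+-\bar\theta$. Every reflected path that starts before the bends ends at $\bar\theta$. For a seed near $M$ before the bends, the iteration for $h$ stays in a normal plane, where $h$ is a quadratic with eigenvalues $1$ and $\alpha$. So (B) holds on the open set of such seeds whose two normal coordinates are nonzero. Apply Theorem~\ref{thm:roc}. \eop

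\end{document}
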